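\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Om}{\Omega}
\newcommand{\pO}{\partial\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tr}{\widetilde{\rho}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\cost}{\mathcal{J}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\Ht}{H^1_{\mathrm{tan}}}

\begin{document}

\title{Necessary conditions for linearized compressible Navier-Stokes equations with terminal density constraints: loss of the adjoint no-slip condition}
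\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed optimal control of the three dimensional compressible Navier-Stokes equations, linearized about a smooth flow with no-slip walls. The final density is prescribed, or confined pointwise to an interval about a given profile. For $H^2$ data and a strictly feasible control bound, the multiplier of this constraint is shown to be an $L^2$ function plus a single layer on the wall. When the layer is nonzero, the pointwise Pontryagin principle with no-slip adjoint formulated by Doboszczak, Mohan and Sritharan holds only with zero cost multiplier and zero adjoint velocity. This happens for an open dense subset of the strictly feasible prescribed final densities, and for explicit polynomial data at the rest state. A transpiration condition for the adjoint restores the principle. For a prescribed final density with nonzero layer, a tolerance $\delta$ in $L^2$ lowers the optimal cost by asymptotically $c\,\delta^{2/3}$, and $c>0$ is computed.
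\end{abstract}

\section{Introduction}
\subsection{Governing equations}
Let $\Om\subset\mathbb{R}^3$ be a bounded connected open set with $C^\infty$ boundary and outer normal $\bn$. Put $Q_T=(0,T)\times\Om$ and $\Gamma_T=(0,T)\times\pO$. We fix a pressure law $p\in C^\infty(0,\infty)$ and a base flow $(\tr,\tu)\in C^\infty(\overline{Q_T})$ with $\min\tr>0$ and
\[
D_t\tr+\tr\diver\tu=0,\qquad \tr D_t\tu+\nabla p(\tr)=\diver\mathbb{S}(\nabla\tu)+\tr\,\mathbf{f},\qquad \tu|_{\Gamma_T}=0.
\]
Here $D_t=\partial_t+\tu\cdot\nabla$ and $\mathbb{S}(\nabla\bu)=\mu(\nabla\bu+\nabla\bu^T)+(\mu_b-\frac23\mu)\diver\bu\,\mathbb{I}$, with constants $\mu>0$, $\mu_b\ge0$. Thus
\[
\diver\mathbb{S}(\nabla\bu)=\nu\nabla\diver\bu-\mu\curl\curl\bu,\qquad \nu=\tfrac43\mu+\mu_b.
\]
With the smooth coefficients $a=p'(\tr)$ and $\mathbf{g}=\mathbf{f}-D_t\tu$, the linearized system driven by a control $\bU$ is
\begin{subequations}\label{lin}
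\begin{align}
D_t\rho+\rho\diver\tu+\diver(\tr\bu)&=0,\label{mass}\\
\tr(D_t\bu+\bu\cdot\nabla\tu)+\nabla(a\rho)-\rho\mathbf{g}-\diver\mathbb{S}(\nabla\bu)&=\bU,\label{mom}
\end{align}
\end{subequations}
together with $\bu|_{\Gamma_T}=0$ and $(\rho,\bu)(0)=(\rho_0,\bu_0)$.

\subsection{Notation}
We abbreviate $L^q(0,T;H^k(\Om))$ to $L^q_t(H^k_x)$ and $C([0,T];H^k(\Om))$ to $C_t(H^k_x)$. A norm without subscript is that of $L^2(\Om)$, and $\langle\cdot,\cdot\rangle$ is an $L^2$ product or the duality extending it. We set $V=H^1(\Om)$ and denote by $V_0$ its subspace of functions with mean zero. The dual $V^*$ contains the functionals
\[
\alpha\dd x+\beta\dd S:\ \phi\mapsto\int_\Om\alpha\phi\dd x+\int_{\pO}\beta\phi\dd S,\qquad \alpha\in L^2(\Om),\ \beta\in L^2(\pO).
\]
The symbol $\lesssim$ indicates an inequality up to a constant factor.

\subsection{Strong solutions of the governing equations}
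Let $\mathcal{Y}$ be the space of pairs with $\rho\in C_t(H^1_x)$, $\bu\in L^2_t(H^2_x)\cap C_t(H^1_{0,x})$ and $\partial_t\rho,\partial_t\bu\in L^2(Q_T)$.

\begin{theorem}\label{wp}
Let $\rho_0\in H^1_x$, $\bu_0\in H^1_{0,x}$ and $\bU\in L^2(Q_T)$, and put a source $r\in L^2_t(H^1_x)$ on the right of \eqref{mass}. Then \eqref{lin} has a unique solution in $\mathcal{Y}$, which is a bounded linear function of these data.
\end{theorem}

For $r=0$ this is \cite[Theorem 1.1 and Lemma A.4]{dms}; continuity of $\rho$ in $H^1_x$ follows by integrating along characteristics. A source is removed by subtracting the solution of $D_t\rho+\rho\diver\tu=r$, $\rho(0)=0$.

From now on $r=0$, and $\rho[\bU]$ is the density produced by $\bU$. For \emph{zero initial data} we write
\[
S\bU=(\rho,\bu),\qquad E\bU=\rho(T).
\]
Mass is conserved, so $E:L^2(Q_T)\to V_0$ is bounded. The map $S$ is compact with values in $L^2(Q_T)$. Testing \eqref{lin} with $(\rho,\bu)=S\bU$ and using Gr\"onwall's lemma gives
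\begin{equation}\label{energy}
\|(\rho,\bu)\|_{C_t(L^2_x)}+\|\bu\|_{L^2_t(H^1_x)}\lesssim\|\bU\|_{L^2_t(H^{-1}_x)}.
\end{equation}
By duality, $S^*$ and $E^*$ send square integrable functions boundedly into $L^2_t(H^1_{0,x})$.

\subsection{Optimal control problem}
The cost and the control set are those of Doboszczak, Mohan and Sritharan \cite{dms}:
\begin{gather*}
\cost(\bU)=\frac12\int_0^T\big(\|\rho-\rho_d\|^2+\|\bu-\bu_d\|^2+\|\bU\|^2\big)\dd t,\\
\Uad=\{\bU\in L^2(Q_T):\|\bU(t)\|\le R\text{ for a.e. }t\},
\end{gather*}
where $\rho_d,\bu_d\in L^2(Q_T)$ and $R>0$. Given a closed interval $I$, possibly unbounded, let $W=\{\phi\in L^2(\Om):\phi(x)\in I\text{ a.e.}\}$. The problem is
\begin{equation}\tag{P}\label{P}
\text{minimize }\cost(\bU)\text{ over }\bU\in\Uad\text{ subject to }\rho[\bU](T)-\rho_1\in W.
\end{equation}
It covers a prescribed final density, a pointwise tolerance, and the condition $\tr(T)+\rho(T)\ge0$. We assume throughout:
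\begin{itemize}
\item[(H1)] $\rho_0,\rho_1\in H^2_x$, $\bu_0\in H^2_x\cap H^1_{0,x}$, $\int_\Om\rho_1=\int_\Om\rho_0$, and either $I=\{0\}$ or $0\in\operatorname{int}I$.
\item[(H2)] Some control $\overline\bU$ with $\|\overline\bU\|_{L^\infty_t(L^2_x)}<R$ satisfies the state constraint.
\end{itemize}
The last two conditions in (H1) are a normalization. The mean of $\rho(T)-\rho_1$ does not depend on the control and can be shifted to zero, and if it is an endpoint of $I$ the constraint is an equality. By strong convexity, \eqref{P} has a unique solution $\bU^*$, with state $(\rho^*,\bu^*)$ and cost $\cost^*$.

The paper \cite{dms} treats constraints $F(\rho,\bu)\in W$, with $F$ of class $C^1$ on $L^2_t(L^2_x)\times L^2_t(H^1_{0,x})$. Problem \eqref{P} belongs to this class, since \eqref{mass} makes $\rho(T)\in L^2(\Om)$ a continuous affine function of $\bu\in L^2_t(H^1_{0,x})$. The maximum principle \cite[Theorem 2.2]{dms} does not assert that its multipliers are nonzero. We determine when that assertion can be added to the pointwise principle for \eqref{P}, and what replaces it otherwise.

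It is classical that an infinite dimensional constraint may have nontrivial multipliers only in an enlarged space, or none at all; see Fattorini \cite{fat}. Finite codimensionality conditions exclude this degeneracy \cite{ly,llzz}. For the one dimensional system at rest, the role of $V_0$ as a space of controllable densities was found by Chowdhury, Ramaswamy and Raymond \cite{crr}; see also Maity \cite{mai}. An optimality system for boundary control in a rectangle is derived in \cite{cr}. Our starting point, a multiplier in $V^*$, is a standard consequence of controllability. The work lies in identifying its singular part.

Multipliers of pointwise state constraints are in general measures \cite{cas}. The closest precedent known to us is due to Bergounioux and Kunisch \cite{bk}, who split the multiplier of an elliptic problem into a function and a surface measure, under assumptions on the active set. We assume nothing about the active set, and the singular part turns out to lie on the wall, where it changes the adjoint boundary condition. We have not found this effect in the literature on compressible flow. The proof uses Nirenberg's difference quotients, and the device of Matsumura and Nishida \cite{mn} of combining the two equations into a transport equation for the normal derivative of the density.

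\section{The necessary conditions and main theorems}
We begin with a formal computation. In terms of $\bv=\boldsymbol{\xi}/\tr$, where $\boldsymbol\xi$ is the adjoint variable of \cite{dms}, the adjoint equations are
\begin{equation}\label{adj}
\begin{aligned}
-D_t\sigma-a\diver\bv-\mathbf{g}\cdot\bv&=h,\\
-\tr D_t\bv+\tr(\nabla\tu)^T\bv-\diver\mathbb{S}(\nabla\bv)-\tr\nabla\sigma&=\mathbf{h},
\end{aligned}
\end{equation}
with $(h,\mathbf{h})=\lambda(\rho_d-\rho^*,\bu_d-\bu^*)$ and $\bv(T)=0$. The constraint multiplier appears as $\sigma(T)$. It is a source term in \cite{dms}; the two versions of $\sigma$ differ by a function annihilated by $D_t$. The pointwise Pontryagin condition of \cite[Section 2]{dms} requires, for a.e.\ $t$,
\begin{equation}\label{pmp}
\tfrac\lambda2\|\bU^*(t)\|^2-\langle\bv(t),\bU^*(t)\rangle\le\tfrac\lambda2\|\bW\|^2-\langle\bv(t),\bW\rangle\quad\text{whenever }\|\bW\|\le R.
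\end{equation}
For $\lambda=1$ it says that
\begin{equation}\label{theta}
\bU^*=\theta\bv,\qquad \theta(t)^{-1}=\max\{1,\|\bv(t)\|/R\}.
\end{equation}

Let $(\rho,\bu)=S\bY$. Multiplying \eqref{mom} by $\bv$ and \eqref{mass} by $\sigma$, and integrating by parts, we get
\begin{equation}\label{green}
\int_{Q_T}\bY\cdot\bv=\int_{Q_T}(h\rho+\mathbf{h}\cdot\bu)+\int_\Om\sigma(T)\rho(T)+\int_{\Gamma_T}\bv\cdot\big(a\rho\,\bn-\mathbb{S}(\nabla\bu)\bn\big).
\end{equation}
In \cite{dms} the last term is absent, because $\bv\in L^2_t(H^1_{0,x})$ for every choice of $F$ and $W$ (Theorem 3.8 there). There is a second way to dispose of it. On the wall we have $\nabla\bu=\partial_n\bu\otimes\bn$ and $\tu=\bu=0$, so
\[
\bn\cdot\mathbb{S}(\nabla\bu)\bn=\nu\diver\bu=-\nu\,\partial_t(\rho/\tr).
\]
Define on $\Gamma_T$
\begin{equation}\label{w}
w(t,x)=\frac{\tr(T,x)}{\nu}\exp\Big(-\frac1\nu\int_t^T(a\tr)(s,x)\dd s\Big).
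\end{equation}
If $\bv=w\beta\bn$ on $\Gamma_T$ with $\beta=\beta(x)$, the last term of \eqref{green} becomes
\begin{equation}\label{exact}
\int_{\Gamma_T}\beta\,\partial_t\big(\nu w\rho/\tr\big)=\int_{\pO}\beta\rho(T)\dd S.
\end{equation}
So a multiplier $\alpha\dd x+\beta\dd S$ corresponds to the conditions
\begin{equation}\label{bc}
\sigma(T)=\alpha,\qquad\bv(T)=0,\qquad\bv|_{\Gamma_T}=w\beta\bn.
\end{equation}
The first theorem shows that no other singularity occurs.

\begin{theorem}\label{main}
Assume (H1) and (H2). There exist $\alpha\in L^2(\Om)$, $\beta\in H^{1/2}(\pO)$ and a solution $\sigma\in C_t(L^2_x)$, $\bv\in C_t(L^2_x)\cap L^2_t(H^1_x)$ of \eqref{adj}, \eqref{bc} with $\lambda=1$, such that \eqref{pmp} holds and $y=\rho^*(T)-\rho_1$ satisfies
\begin{equation}\label{cone}
\langle\alpha\dd x+\beta\dd S,\phi-y\rangle\ge0\qquad\text{for all }\phi\in W\cap V.
\end{equation}
The functions $\beta$ and $\bv$ are unique, and $\rho^*(T)\in H^2_x$.
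\end{theorem}

We call $\beta$ the \emph{wall multiplier}. If $\beta=0$, the no-slip principle holds with $\lambda=1$. The next theorem shows that otherwise it is void. On $\pO$ put
\begin{equation}\label{kappa}
\kappa(x)=\int_0^T\theta(t)\frac{\tr(T,x)}{\tr(t,x)}\,w(t,x)^2\dd t>0.
\end{equation}

\begin{theorem}\label{fail}
Assume (H1) and (H2).
\begin{itemize}
\item[(a)] If $\beta\ne0$, the only pair $(\lambda,\bv)\in\mathbb{R}\times L^2_t(H^1_{0,x})$ satisfying \eqref{pmp} is $(0,0)$.
\item[(b)] Let $I=\{0\}$ and fix all data except $\rho_1$. The set $\mathcal{O}$ of $\rho_1$ satisfying (H1), (H2) is nonempty and open in $\rho_0+(H^2_x\cap V_0)$. On an open dense subset of $\mathcal{O}$ we have $\beta\neq0$. Every pair $(\alpha,\beta)\in L^2(\Om)\times H^{1/2}(\pO)$ occurs for some $\rho_1\in\mathcal{O}$.
\item[(c)] If $\rho_1\in\mathcal O$ and $\beta\ne0$ for $I=\{0\}$, then $\beta\ne0$ for $I=[-\gamma,\gamma]$ and all small $\gamma>0$.
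\item[(d)] If $\tr$ is constant and $\tu=0$, then $\kappa$ is constant and, with $\omega=a\tr/\nu$,
\[
\kappa\int_{\pO}\beta\dd S=\int_{\pO}\partial_n\rho^*(T)\dd S-e^{-\omega T}\int_{\pO}\partial_n\rho_0\dd S.
\]
\end{itemize}
\end{theorem}

Part (a) does not use the adjoint equations. Hence no other description of the same constraint by a pair $(F,W)$ allowed in \cite{dms} avoids the degeneracy.

\begin{example}\label{ex}
Take $\tr=1$, $\tu=0$, $\bu_0=0$, $\rho_1=0$ and $\rho_0=c\,(|x|^2-m_0)$, where $m_0$ is the mean of $|x|^2$ over $\Om$. Lemma \ref{inv} below gives (H2) for small $c\ne0$. For the constraint $\rho(T)=0$, part (d) yields $\kappa\int_{\pO}\beta\dd S=-6c|\Om|e^{-\omega T}\ne0$. This holds for every $\Om$, $T$, $\rho_d$ and $\bu_d$. By (c), the no-slip principle is also void for the constraint $|\rho(T)|\le\gamma$ with $\gamma$ small.
\end{example}

The last theorem measures the failure. Let $I=\{0\}$, and let
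\[
\mathcal{D}(\delta)=\cost^*-\min\{\cost(\bU):\bU\in\Uad,\ \|\rho[\bU](T)-\rho_1\|\le\delta\}
\]
be the saving allowed by a tolerance $\delta$. The proof in \cite{dms} uses the penalized cost and approximate cost multiplier
\[
\cost_\e(\bU)=\big[(\cost(\bU)-\cost^*+\e)^2+\|\rho[\bU](T)-\rho_1\|^2\big]^{1/2},\qquad
\lambda_\e=\frac{\cost(\bU)-\cost^*+\e}{\cost_\e(\bU)}.
\]

\begin{theorem}\label{rate}
Assume (H1), (H2), $I=\{0\}$ and $\beta\neq0$. With $A=\int_{\pO}\sqrt\kappa\,\beta^2\dd S$,
\[
\lim_{\delta\to0^+}\delta^{-2/3}\,\mathcal{D}(\delta)=\frac32\Big(\frac A2\Big)^{2/3}.
\]
Moreover, $\cost_\e$ attains its minimum over $\Uad$, and at the minimizers $\lambda_\e\sim A^{-1}\sqrt{8\e/3}$ as $\e\to0$.
\end{theorem}

\begin{remark}
If $\beta\ne0$ and $s\ge0$, the multiplier is bounded on $H^s(\Om)$ exactly when $s>1/2$. This follows from the trace theorem and the density of $C_c^\infty(\Om)$ in $H^s(\Om)$ for $s\le1/2$. By Example \ref{ex}, smoothness of the data does not improve this exponent.
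\end{remark}

\begin{remark}
Theorem 2.2 of \cite{dms} records \eqref{pmp} after integration in time. With comparison controls $\bW\in\Uad$ that form is equivalent to \eqref{pmp}. With only time independent $\bW$, as printed there, it is weaker, and Theorem \ref{fail}(a) is not claimed for it. We also make no claim about the structure of multipliers for constraints imposed at all times.
\end{remark}

\section{Mathematical preliminaries}
Let $\Phi_t$ be the flow of $\tu$, normalized by $\Phi_T=\mathrm{id}$, and let $J_t=\det\nabla\Phi_t$. Each $\Phi_t$ is a diffeomorphism of $\overline\Om$ that fixes $\pO$ pointwise. Writing $f\circ\Phi_t$ for $f(t,\Phi_t(\cdot))$, we have
\[
\partial_t(f\circ\Phi_t)=(D_tf)\circ\Phi_t,\qquad J_t\,\tr\circ\Phi_t=\tr(T).
\]

\begin{lemma}\label{inv}
For $0<\tau\le T$ there is a bounded linear map $B_\tau:V_0\to L^\infty_t(L^2_x)$ such that $EB_\tau\phi=\phi$, and $B_\tau\phi=0$ for $t<T-\tau$.
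\end{lemma}
\begin{proof}
The $H^2$ theory of the Stokes problem \cite[Chapter I, Proposition 2.3]{tem} gives a bounded linear map $\phi\mapsto\mathbf{q}$ from $V_0$ to $H^2_x\cap H^1_{0,x}$ with $\diver\mathbf{q}=\phi$. Choose a smooth $\chi(t)$ that vanishes for $t\le T-\tau/2$ and has $\chi(T)=1$. Define $(\rho,\bu)$ by
\[
J_t\,\rho\circ\Phi_t=\chi\phi,\qquad J_t\,(\tr\bu)\circ\Phi_t=-\chi'\,(\nabla\Phi_t)\mathbf{q}.
\]
Piola's identity gives $J_t\,(\diver(\tr\bu))\circ\Phi_t=-\chi'\phi$, so \eqref{mass} holds. Let $B_\tau\phi$ be the left side of \eqref{mom}.
\end{proof}

Fix $d\in C^\infty(\overline\Om)$, positive in $\Om$ and equal to $\operatorname{dist}(\cdot,\pO)$ near $\pO$. Put
\[
\bN=-\nabla d,\qquad\partial_N=\bN\cdot\nabla,\qquad Z_i=\partial_i-N_i\partial_N\quad(i=1,2,3),\qquad Z_4=d\,\partial_N.
\]
The $Z_j$ are tangent to $\pO$. Conversely, a smooth tangent field $\mathbf{b}\cdot\nabla$ equals $\sum_{i\le3}b_iZ_i+(\mathbf{b}\cdot\bN/d)Z_4$, with smooth coefficients. Therefore the Hilbert space
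\[
\Ht=\{f\in L^2(\Om):Z_jf\in L^2(\Om),\ 1\le j\le4\}\subset H^1_{\mathrm{loc}}(\Om)
\]
is invariant under diffeomorphisms of $\overline\Om$. For $f,\phi\in\Ht$ we have $\langle f,Z_j\phi\rangle=-\langle Z_jf+f\diver Z_j,\phi\rangle$. To see this, insert a cutoff $\chi(d/\e)$ vanishing near $\pO$, and note that $Z_j\chi(d/\e)$ is bounded and tends to zero pointwise.

For a fixed $j$, let $\Psi^s$ be the flow of $Z_j$, and set
\[
(P_sf)(t,x)=f\big(t,\Phi_t\circ\Psi^s\circ\Phi_t^{-1}(x)\big),\qquad|s|\le1.
\]
Vectors are treated componentwise. On terminal values $P_s$ is composition with $\Psi^s$. The next two propositions are proved in the Appendix.

\begin{proposition}\label{tang}
The operator $P_sE-EP_s:L^2(Q_T)\to V$ has norm $O(|s|)$. Every solution of \eqref{lin} satisfies, for $1\le j\le 4$,
\[
\sup_t\|Z_j\rho(t)\|_{H^1_x}+\|Z_j\bu\|_{L^2_t(H^2_x)}\lesssim\|(\rho_0,\bu_0)\|_{H^2_x}+\|\bU\|_{L^2_t(\Ht)}.
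\]
\end{proposition}

\begin{proposition}\label{norm}
The function \eqref{w} has a smooth positive extension to $\overline{Q_T}$ with the following property. Let
\[
E_0\bU=\int_0^TJ_t\,(w\,\bU\cdot\bN)\circ\Phi_t\dd t,\quad\text{so that}\quad E_0^*\psi=w\,(\psi\circ\Phi_t^{-1})\,\bN.
\]
Then $K=\partial_NE-E_0$ and its $L^2$ adjoint are bounded as maps
\begin{equation}\label{K}
K:L^2_t(\Ht)\to H^1_x,\qquad K^*:\Ht\to L^2_t(H^1_{0,x}).
\end{equation}
For initial data in $H^2_x$ and $\bU\in L^2_t(H^1_x)$ we also have
\begin{equation}\label{H2}
\|\rho(T)\|_{H^2_x}\lesssim\|(\rho_0,\bu_0)\|_{H^2_x}+\|\bU\|_{L^2_t(H^1_x)},
\end{equation}
and, if $\tr$ is constant and $\tu=0$,
\begin{equation}\label{flux}
\int_{\pO}\partial_n\rho(T)\dd S=e^{-\omega T}\int_{\pO}\partial_n\rho_0\dd S+\int_{\Gamma_T}w\,\bU\cdot\bn\dd S\dd t.
\end{equation}
\end{proposition}

Finally we justify the computation of Section 2.

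\begin{lemma}\label{adjlem}
Let $\alpha\in L^2(\Om)$, $\beta\in H^{1/2}(\pO)$ and $h,\mathbf{h}\in L^2(Q_T)$. Then \eqref{adj}, \eqref{bc} has a unique solution $\sigma\in C_t(L^2_x)$, $\bv\in C_t(L^2_x)\cap L^2_t(H^1_x)$. It depends continuously on the data, and
\begin{equation}\label{dual}
\bv=E^*(\alpha\dd x+\beta\dd S)+S^*(h,\mathbf{h}).
\end{equation}
\end{lemma}
\begin{proof}
Extend $\beta$ to $\psi\in H^1_x$ and subtract $w\psi\bN$ from $\bv$. The new problem has a no-slip condition, terminal data in $L^2_x$, and sources in $L^2(Q_T)\times L^2_t(H^{-1}_x)$. Given $\sigma\in L^2(Q_T)$, the second equation is parabolic and has a unique variational solution in $L^2_t(H^1_{0,x})\cap H^1_t(H^{-1}_x)\subset C_t(L^2_x)$. The first equation, solved along characteristics, returns a new $\sigma\in C_t(L^2_x)$. On a time interval of length $\tau$ this map has Lipschitz constant $O(\tau)$ in $L^2$. Contraction on successive intervals gives existence, uniqueness and continuity.

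This regularity suffices for \eqref{green}, since $\partial_t\bv\in L^2_t(H^{-1}_x)$ is paired with $\bu\in L^2_t(H^2_x\cap H^1_{0,x})$. By \eqref{mass}, $D_t(\rho/\tr)=-\tr^{-1}\diver(\tr\bu)$, so $(\rho/\tr)\circ\Phi_t\in H^1_t(H^1_x)$. Taking traces justifies \eqref{exact}. The two identities give \eqref{dual}.
\end{proof}

\section{Proof of the Pontryagin maximum principle}
We prove Theorem \ref{main} in four steps.

\emph{Step 1: a multiplier in $V^*$.} Let $X=V_0$ if $I=\{0\}$, and $X=V$ otherwise. For $\phi\in X$ let $M(\phi)$ be the infimum of $\cost(\bU)$ over $\bU\in\Uad$ with $\rho[\bU](T)-\rho_1-\phi\in W$. Then $M$ is convex and nonnegative, and $M(0)=\cost^*$.

Let $\bar y=\rho[\overline\bU](T)-\rho_1\in V_0\cap W$, and let $c_\phi$ be the mean of $\phi$. The control $\bU=\overline\bU+B_T(\phi-c_\phi-s\bar y)$ gives
\[
\rho[\bU](T)-\rho_1-\phi=(1-s)\bar y-c_\phi.
\]
Fix a small $s>0$. For all small $\phi\in X$, the right side lies in $W$ by (H1), and $\bU\in\Uad$ by (H2). So $M$ is bounded near $0$ and has a subgradient $\Lambda$ there. If $X=V_0$, extend it by $\langle\Lambda,1\rangle=0$. We obtain
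\begin{equation}\label{sub}
\cost(\bU)\ge\cost^*+\langle\Lambda,\rho[\bU](T)-\rho_1-\phi\rangle\qquad(\bU\in\Uad,\ \phi\in W\cap V).
\end{equation}
The choice $\bU=\bU^*$ gives
\begin{equation}\label{vi}
\langle\Lambda,\phi-y\rangle\ge0\qquad(\phi\in W\cap V).
\end{equation}
The choice $\phi=y$ shows that $\bU^*$ minimizes $\cost(\bU)-\langle\Lambda,E\bU\rangle$ over $\Uad$. Hence \eqref{theta} holds with
\begin{equation}\label{v}
\bv=E^*\Lambda+\bv_0\in L^2(Q_T),\qquad\bv_0=S^*(\rho_d-\rho^*,\bu_d-\bu^*)\in L^2_t(H^1_{0,x}).
\end{equation}
Note that $0<\theta\le1$ and $\theta^{-1}\in L^1(0,T)$. With $G=E\theta E^*:V^*\to V$, estimate \eqref{H2} gives
\begin{equation}\label{G}
y=G\Lambda+y_0,\qquad y_0=\rho[\theta\bv_0](T)-\rho_1\in H^2_x.
\end{equation}

\emph{Step 2: tangential regularity.} If $\zeta\in V^*$ and $\langle\zeta,1\rangle=0$, then $\langle\zeta,\phi\rangle=\langle E^*\zeta,B_T(\phi-c_\phi)\rangle$. By the Cauchy-Schwarz inequality in time,
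\begin{equation}\label{coer}
\|\zeta\|_{V^*}^2\lesssim\|E^*\zeta\|_{L^1_t(L^2_x)}^2\le\|\theta^{-1}\|_{L^1(0,T)}\,\langle\zeta,G\zeta\rangle.
\end{equation}
On $L^2(Q_T)$ the operator $P_s$ commutes with $\theta$, and $P_sP_s^*$ is multiplication by a function $1+O(|s|)$. Proposition \ref{tang} therefore gives $P_sGP_s^*=G+O(|s|)$ as operators from $V^*$ to $V$. Put $\Lambda_s=P_{-s}^*\Lambda$. Applying $P_s$ to \eqref{G}, we find
\begin{equation}\label{diff}
P_sy-y=G(\Lambda_s-\Lambda)+O(|s|)\quad\text{in }V.
\end{equation}
Both $P_sy$ and $P_{-s}y$ take values in $I$. So by \eqref{vi},
\[
\langle\Lambda_s-\Lambda,P_sy-y\rangle=\langle\Lambda,y-P_{-s}y\rangle+\langle\Lambda,y-P_sy\rangle\le0.
\]
Since $\Lambda_s-\Lambda$ annihilates constants, \eqref{coer} and \eqref{diff} yield
\[
\|\Lambda_s-\Lambda\|_{V^*}+\|P_sy-y\|_V\lesssim|s|.
\]
In particular $Z_jy\in V$ for each $j$, so $y\in H^2_{\mathrm{loc}}(\Om)\subset C(\Om)$.

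Write $\langle\Lambda,\phi\rangle=(q,\phi)_V$ with $q\in V$. A change of variables gives $(P_sq,\phi)_V=\langle\Lambda_s,\phi\rangle+O(|s|)\|\phi\|_V$. Thus $\|P_sq-q\|_V\lesssim|s|$, so $Z_jq\in V$ for each $j$, and $\nabla q\in\Ht$. In $(q,\phi)_V$ we substitute $\partial_i\phi=Z_i\phi+N_i\partial_N\phi$ and integrate the $Z_i$ by parts. The result is
\begin{equation}\label{rep}
\langle\Lambda,\phi\rangle=\langle\psi,\partial_N\phi\rangle+\langle\psi_0,\phi\rangle,\qquad\psi=\partial_Nq\in\Ht,\quad\psi_0\in L^2(\Om).
\end{equation}

\emph{Step 3: normal regularity.} By \eqref{rep} and \eqref{K},
\[
E^*\Lambda=E_0^*\psi+\bv_1,\qquad\bv_1=K^*\psi+E^*\psi_0\in L^2_t(H^1_{0,x}).
\]
The operator $E_0\theta E_0^*$ is multiplication by
\[
\kappa=\int_0^T\theta\,J_t\,(w^2|\bN|^2)\circ\Phi_t\dd t\in C^\infty(\overline\Om),
\]
which extends \eqref{kappa}. Now \eqref{G}, \eqref{K} and \eqref{H2} give
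\begin{equation}\label{key}
\partial_Ny=\kappa\psi+y_1,\qquad y_1=K\theta E_0^*\psi+\partial_N(E\theta\bv_1+y_0)\in H^1_x.
\end{equation}

On the open set $\{x\in\Om:y(x)\in\operatorname{int}I\}$, inequality \eqref{vi} forces $\Lambda=0$. There $\diver(\psi\bN)=\psi_0$. On the rest of $\Om$ the function $y$ takes at most two values. The gradient of a Sobolev function vanishes a.e.\ on a level set, and applying this twice gives $\partial_N(\kappa\psi+y_1)=0$ a.e.\ on that set. Since $\kappa$ has a positive lower bound in a collar of $\pO$, in both cases
\[
|\partial_N\psi|\lesssim|\psi|+|\psi_0|+|\nabla y_1|\quad\text{a.e.\ in the collar.}
\]
As $\psi\in\Ht\subset H^1_{\mathrm{loc}}(\Om)$, it follows that $\psi\in H^1(\Om)$. Green's formula in \eqref{rep} gives
\[
\Lambda=\alpha\dd x+\beta\dd S,\qquad\alpha=\psi_0-\diver(\psi\bN),\quad\beta=\psi|_{\pO}.
\]
The constants above involve $\theta$ only through $\theta\le1$ and $\int\theta^{-1}$, because $\int\theta\ge T^2/\int\theta^{-1}$. We have therefore proved
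\begin{equation}\label{unif}
\|\alpha\|+\|\beta\|_{H^{1/2}(\pO)}\le C,
\end{equation}
where $C$ is independent of $I$ and stays bounded when $\|\Lambda\|_{V^*}$ and $\|\rho_1\|_{H^2_x}$ do.

\emph{Step 4: conclusion.} By \eqref{v} and Lemma \ref{adjlem}, $\bv$ is the velocity component of the solution of \eqref{adj}, \eqref{bc}. Thus $\bU^*=\theta\bv\in L^2_t(H^1_x)$, and $\rho^*(T)\in H^2_x$ by \eqref{H2}. Since $\bv\in C_t(L^2_x)$ vanishes at $T$, there is $\tau>0$ with
\begin{equation}\label{slack}
\bU^*(t)=\bv(t),\quad\|\bv(t)\|\le R/2\qquad(T-\tau\le t\le T).
\end{equation}
This applies to any multiplier with the properties in the theorem. The difference $\zeta$ of two of them has $E^*\zeta=0$ near $t=T$, so $\zeta$ vanishes on $V_0$ by Lemma \ref{inv}. Hence $\zeta$ is a constant multiple of $\dd x$, and $\beta$ and $\bv$ are unique.\qed

\section{Failure of the no-slip principle}
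In this section we prove Theorem \ref{fail}.

\emph{Parts (a) and (d).} The trace of $\bU^*(t)$ is $\theta w\beta\bn$. Inserting it in \eqref{flux} gives (d). Suppose now that $\beta\ne0$ and that $(\lambda,\bv')\in\mathbb{R}\times L^2_t(H^1_{0,x})$ satisfies \eqref{pmp}. The first order condition on the ball gives $\bv'(t)=(\lambda+s(t))\bU^*(t)$, where $s(t)\ge0$, and $s(t)=0$ if $\|\bU^*(t)\|<R$. Taking traces, we get $\lambda+s(t)=0$ a.e., so $\bv'=0$. By \eqref{slack}, $s=0$ near $T$, so $\lambda=0$.

\emph{Existence and density in (b).} The set $\mathcal{O}$ contains $\rho[0](T)$ by \eqref{H2}, and is open by Lemma \ref{inv}. For $\Lambda\in V^*$ let $\bU_\Lambda$ minimize $\cost(\bU)-\langle\Lambda,E\bU\rangle$ over $\Uad$. By strong convexity, $\Lambda\mapsto\bU_\Lambda$ is Lipschitz from $V^*$ to $L^2(Q_T)$.

Let $\Lambda=\alpha\dd x+\beta\dd S$ with arbitrary $(\alpha,\beta)\in L^2(\Om)\times H^{1/2}(\pO)$. Then $\bU_\Lambda=\theta\bv$ as in \eqref{theta}, with $\bv$ given by Lemma \ref{adjlem}. So $\rho_1:=\rho[\bU_\Lambda](T)$ lies in $H^2_x$, and $\bU_\Lambda$ solves \eqref{P} for this $\rho_1$, with multiplier $\Lambda$. Take $\tau$ as in \eqref{slack}. For small $s>0$ the control $(1-s)\bU_\Lambda+sB_\tau E\bU_\Lambda$ verifies (H2). Thus every pair occurs.

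By Lemma \ref{adjlem}, $\bv\in C_t(L^2_x)\cap L^2_t(H^1_x)$ depends continuously on $(\alpha,\beta)$. Hence so do $\theta\in C[0,T]$, $\bU_\Lambda\in L^2_t(H^1_x)$ and, by \eqref{H2}, $\rho_1\in H^2_x$. A target with multiplier $(\alpha,0)$ is therefore the limit, as $s\to0$, of targets with multipliers $(\alpha,s)$. This proves density.

\emph{Openness in (b), and part (c).} Fix $\rho_1\in\mathcal{O}$, and let $\overline\bU$, $\bU^*$, $\alpha$, $\beta$ refer to its problem with $I=\{0\}$. Consider a sequence of problems of one of two kinds:
\begin{itemize}
\item[(i)] $I=\{0\}$, with targets $\rho_1^i\to\rho_1$ in $\mathcal O$;
\item[(ii)] $I=[-\gamma_i,\gamma_i]$ with $\gamma_i\to0^+$, and $\rho_1^i=\rho_1$.
\end{itemize}
Suppose that all their wall multipliers vanish. We must show that $\beta=0$.

Let $\bU_i$ and $\Lambda_i=\alpha_i\dd x$ be the solutions and the multipliers from Step 1. Use \eqref{sub} for the $i$th problem, with $\phi=0$ and $\bU=\overline\bU+B_T(\rho_1^i-\rho_1+\varphi)$, where $\varphi$ ranges over a small ball of $V_0$. This bounds $\Lambda_i$ on $V_0$. In case (i), $\langle\Lambda_i,1\rangle=0$. In case (ii), apply \eqref{sub} first for the $i$th problem with $\bU=\bU^*$ and $\phi=\pm\gamma_i$, and then for the limit problem with $\bU=\bU_i$:
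\[
\gamma_i|\langle\Lambda_i,1\rangle|\le\cost(\bU^*)-\cost(\bU_i)\le\gamma_i\big(\|\alpha\|_{L^1(\Om)}+\|\beta\|_{L^1(\pO)}\big).
\]
So $\Lambda_i$ is bounded in $V^*$ in both cases.

By \eqref{unif}, a subsequence of $\alpha_i$ converges weakly in $L^2(\Om)$, hence strongly in $V^*$, to some $\alpha_\infty\in L^2(\Om)$. With $\Lambda_\infty=\alpha_\infty\dd x$ we get $\bU_i=\bU_{\Lambda_i}\to\bU_{\Lambda_\infty}$, and so $\rho[\bU_{\Lambda_\infty}](T)=\rho_1$. Thus $(\alpha_\infty,0)$ is a multiplier for the limit problem, and $\beta=0$ by uniqueness.\qed

\section{Sharp asymptotics for the relaxed problem}
We now prove Theorem \ref{rate}. Let $\bU=\bU^*+\bY\in\Uad$. By \eqref{v}, the gradient of $\cost$ at $\bU^*$ is $E^*\Lambda-(\theta^{-1}-1)\bU^*$. Where $\theta<1$ we have $\|\bU^*\|=R$, so $-2\langle\bU^*,\bY\rangle=\|\bY\|^2+R^2-\|\bU\|^2$. This gives the identity
\begin{equation}\label{exp}
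\begin{aligned}
\cost(\bU)-\cost^*={}&\langle\Lambda,E\bY\rangle+\frac12\int_0^T\theta^{-1}\|\bY\|^2\dd t\\
&+\frac12\|S\bY\|^2_{L^2(Q_T)}+\frac12\int_0^T(\theta^{-1}-1)(R^2-\|\bU\|^2)\dd t.
\end{aligned}
\end{equation}
Both terms on the second line are nonnegative.

\emph{The layer profile.} Let $b\in C^\infty(\overline\Om)$ have $A_b:=\int_{\pO}\sqrt\kappa\,b^2\dd S>0$. At the end we let $b\to\beta$ in $L^2(\pO)$. Let $m$ be a smooth positive extension of $\sqrt\kappa|_{\pO}$ to $\overline\Om$. For a small width $\ell>0$ put
\[
\psi_\ell=b\,e^{-md/\ell},\qquad\phi_\ell=\ell m\psi_\ell,\qquad\bY_\ell=E_0^*\psi_\ell.
\]
We have $Z_j(md)=O(d)$, $\partial_N(md)=-m+O(d)$ and $m^2=\kappa+O(d)$. Integration in normal coordinates gives
\begin{gather}
\int_0^T\theta\|\bY_\ell\|^2\dd t=\int_\Om\kappa\psi_\ell^2\dd x\sim\frac{\ell A_b}2,\qquad\|\diver(\psi_\ell\bN)\|^2\sim\frac{A_b}{2\ell},\qquad\|\phi_\ell\|^2\sim\frac{\ell^3A_b}2,\label{prof}\\
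\|\psi_\ell\|_{\Ht}=O(\ell^{1/2}),\qquad\|\partial_N\phi_\ell-\kappa\psi_\ell\|+\|Z_j\phi_\ell\|=O(\ell^{3/2}).\label{prof2}
\end{gather}
Also $\ell^{-1/2}\psi_\ell\rightharpoonup0$ in $\Ht$. By Propositions \ref{tang} and \ref{norm}, the operators $KK^*$, $K\theta E_0^*$, $Z_jE\theta E_0^*$ and $E\theta E_0^*$ are bounded from $\Ht$ to $H^1_x$. They are therefore compact into $L^2(\Om)$, and send $\psi_\ell$ to functions of norm $o(\ell^{1/2})$. Now $\|K^*\psi_\ell\|_{L^2(Q_T)}^2=\langle\psi_\ell,KK^*\psi_\ell\rangle$ and $\partial_NE\theta\bY_\ell=\kappa\psi_\ell+K\theta\bY_\ell$. Together with \eqref{prof2}, this yields
\begin{equation}\label{small}
\|K^*\psi_\ell\|_{L^2(Q_T)}+\|E\theta\bY_\ell-\phi_\ell\|_V=o(\ell^{1/2}).
\end{equation}
For small $\delta$ choose a small $\ell$ with $\|\phi_\ell\|=\delta$, so that $\ell\sim(2\delta^2/A_b)^{1/3}$.

\emph{Upper bound for $\mathcal{D}$.} Let $\bU$ solve the relaxed problem, and put $\phi=E\bY$, so $\|\phi\|\le\delta$. From \eqref{exp} and the trace inequality $\|\phi\|_{L^2(\pO)}^2\lesssim\|\phi\|\,\|\phi\|_V$ we get
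\[
\|\bY\|_{L^2(Q_T)}^2\le2|\langle\Lambda,\phi\rangle|\lesssim\delta+\delta^{1/2}\|\bY\|_{L^2(Q_T)}^{1/2}.
\]
Hence $\|\bY\|_{L^2(Q_T)}\lesssim\delta^{1/3}$ and $\|\phi\|_{L^2(\pO)}\lesssim\delta^{2/3}$, with constants independent of $b$. By Green's formula,
\[
\int_{\pO}b\phi\dd S=\langle\diver(\psi_\ell\bN),\phi\rangle+\langle\bY_\ell+K^*\psi_\ell,\bY\rangle.
\]
Insert this in \eqref{exp}, and use $\frac12\theta^{-1}\|\bY\|^2+\langle\bY_\ell,\bY\rangle\ge-\frac12\theta\|\bY_\ell\|^2$ at each time. By \eqref{prof} and \eqref{small},
\[
\mathcal{D}(\delta)\le\frac{\ell A_b}2+\frac{\ell A_b}4+C\|\beta-b\|_{L^2(\pO)}\,\delta^{2/3}+o(\ell).
\]
Let $\delta\to0$ and then $b\to\beta$. We obtain $\limsup\delta^{-2/3}\mathcal{D}(\delta)\le\frac34A(2/A)^{1/3}=\frac32(A/2)^{2/3}$.

\emph{Lower bound for $\mathcal{D}$.} Let $\bU_\ell(t)$ be the projection of $\bv(t)-\bY_\ell(t)$ onto the ball of radius $R$. We have $\sup_t\|\bY_\ell(t)\|=O(\ell^{1/2})$. The functions $J_t\,(w\bv\cdot\bN)\circ\Phi_t$, $0\le t\le T$, form a compact subset of $L^2(\Om)$, so $\sup_t|\langle\bv(t),\bY_\ell(t)\rangle|=o(\ell^{1/2})$. Thus $\|\bv-\bY_\ell\|^2=\|\bv\|^2+o(\ell^{1/2})$ uniformly in $t$. It follows that, uniformly in $t$,
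\begin{equation}\label{proj}
\|\bU_\ell-\bU^*+\theta\bY_\ell\|=o(\ell^{1/2}),\qquad(\theta^{-1}-1)(R^2-\|\bU_\ell\|^2)=o(\ell).
\end{equation}
For the second estimate, note that the product vanishes unless $\|\bv\|>R>\|\bv-\bY_\ell\|$, and then each factor is $o(\ell^{1/2})$.

Let $\phi_\ell^0$ be $\phi_\ell$ minus its mean; the mean is $O(\ell^2)$. With $\tau$ from \eqref{slack}, set
\[
\bU=\bU_\ell-B_\tau\big(E(\bU_\ell-\bU^*)+\phi_\ell^0\big).
\]
By \eqref{small} and \eqref{proj}, the correction is $o(\ell^{1/2})$ in $L^\infty_t(L^2_x)$. It acts only at times when $\theta=1$ and $\|\bU_\ell\|\le R/2+o(1)$. So $\bU\in\Uad$ for small $\ell$. Moreover $E\bY=-\phi_\ell^0$ has norm at most $\delta$. The second line of \eqref{exp} is $o(\ell)$, by \eqref{proj} and the compactness of $S$. Therefore
\[
\mathcal{D}(\delta)\ge\cost^*-\cost(\bU)=\ell\int_{\pO}\sqrt\kappa\,b\beta\dd S-\frac{\ell A_b}4+o(\ell).
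\]
Letting $\delta\to0$ and then $b\to\beta$ gives the matching lower limit.

\emph{The penalized cost.} The function $\mathcal{D}$ is concave, so $H(\delta)=(\e-\mathcal{D}(\delta))_+^2+\delta^2$ is strictly convex. We have $\cost_\e(\bU)^2\ge H(\|\rho[\bU](T)-\rho_1\|)$ on $\Uad$. By the limit just proved, $H(\delta)<H(0)=\e^2$ for small $\delta>0$. So the minimizer $\delta_\e$ of $H$ lies in $(0,\e)$, and
\[
(\e-\mathcal{D}(\delta_\e))_+\,s_\e=\delta_\e
\]
for some supergradient $s_\e$ of $\mathcal{D}$ at $\delta_\e$. In particular $\e>\mathcal{D}(\delta_\e)$, and the relaxed solution with tolerance $\delta_\e$ attains $\cost_\e^2=H(\delta_\e)$. Every minimizer of $\cost_\e$ thus has constraint error $\delta_\e$ and cost $\cost^*-\mathcal{D}(\delta_\e)$, which gives $\lambda_\e=(1+s_\e^2)^{-1/2}$.

By concavity, $s_\e$ lies between the difference quotients of $\mathcal D$ on either side of $\delta_\e$, so $s_\e\sim(A/2)^{2/3}\delta_\e^{-1/3}$. Then $\e=\mathcal{D}(\delta_\e)+\delta_\e/s_\e\sim\frac32(A\delta_\e/2)^{2/3}$. Hence $\e s_\e^2\to3A^2/8$, as claimed.\qed

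\appendix
\section{Proof of Propositions \ref{tang} and \ref{norm}}
\subsection{Tangential estimates}
Since $(P_sf)\circ\Phi_t=(f\circ\Phi_t)\circ\Psi^s$, the operator $P_s$ commutes with $D_t$. It preserves the no-slip condition. If $L$ is a spatial differential operator of order $k$ with smooth coefficients, the chain rule shows that $P_sL-LP_s$ has norm $O(|s|)$ from $H^{k+i}_x$ to $H^i_x$, for $i=0,1$ and uniformly in $t$.

Consequently $(P_s\rho,P_s\bu)$ solves \eqref{lin} with data $(P_s\rho_0,P_s\bu_0,P_s\bU)$, up to sources of norm $\lesssim|s|\,\|(\rho,\bu)\|_{\mathcal{Y}}$ in $L^2_t(H^1_x)\times L^2(Q_T)$. For zero initial data, Theorem \ref{wp} gives the first assertion of Proposition \ref{tang}.

The generator of $P_s$ is the tangent field $\widehat Z_j=(\Phi_t)_*Z_j$. So $P_s$ moves the data, in the norms of Theorem \ref{wp}, by at most a constant times
\[
|s|\big(\|(\rho_0,\bu_0)\|_{H^2_x}+\|\bU\|_{L^2_t(\Ht)}\big).
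\]
By that theorem the same bound holds for $(P_s\rho-\rho,P_s\bu-\bu)$ in $\mathcal{Y}$. Dividing by $s$ and taking weak limits gives the required estimate with $\widehat Z_j$ in place of $Z_j$. The fields $\widehat Z_1,\dots,\widehat Z_4$ also generate all smooth tangent fields, which completes the proof.\qed

\subsection{The normal derivative of the density}
Call $\mathcal{R}$ a \emph{remainder} if it is a linear combination, with coefficients in $C^\infty(\overline{Q_T})$, of the components of
\[
\rho,\quad\bu,\quad\nabla\bu,\quad Z_j\rho,\quad Z_j\nabla\bu.
\]
For any field $\mathbf{q}$, antisymmetry of the permutation symbol gives $\bN\cdot\curl\mathbf{q}=\sum\epsilon_{ijk}N_iZ_jq_k$. Hence $\bN\cdot\curl\curl\bu$ is a remainder, and the product of \eqref{mom} with $\bN$ reads
\[
\nu\,\partial_N\diver\bu=\tr\,\bN\cdot D_t\bu+a\,\partial_N\rho-\bU\cdot\bN+\text{remainder}.
\]
Also $\partial_ND_t=D_t\partial_N+\mathbf{b}\cdot\nabla$, where $\mathbf{b}=\partial_N\tu-\tu\cdot\nabla\bN$. Apply $\partial_N$ to \eqref{mass} and eliminate $\partial_N\diver\bu$. In the sense of distributions, the function $z=\partial_N\rho+\nu^{-1}\tr^2\,\bu\cdot\bN\in C_t(L^2_x)$ satisfies
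\[
D_tz+kz=\frac{\tr}{\nu}\,\bU\cdot\bN+\mathcal{R},\qquad k=\frac{a\tr}\nu+\diver\tu+\mathbf{b}\cdot\bN,
\]
with a remainder $\mathcal{R}\in L^2(Q_T)$. Put
\[
e_t=\exp\Big(-\int_t^Tk\circ\Phi_s\dd s\Big),\qquad w=\frac{\tr}{\nu}\,(e_t/J_t)\circ\Phi_t^{-1}.
\]
On the wall, $\mathbf{b}\cdot\bN=\diver\tu=-\partial_t\log\tr$ and $J_t=\tr(T)/\tr(t)$, so this $w$ agrees with \eqref{w}. Integration along characteristics gives
\begin{equation}\label{duh}
\partial_N\rho(T)=E_0\bU+e_0\,z\circ\Phi_0-\frac{\tr(T)^2}{\nu}\,\bu(T)\cdot\bN+\int_0^Te_t\,\mathcal{R}\circ\Phi_t\dd t.
\end{equation}

If the initial data are in $H^2_x$ and $\bU\in L^2_t(\Ht)$, then Theorem \ref{wp} and Proposition \ref{tang} bound $\mathcal{R}$ in $L^2_t(H^1_x)$, and $z(0)$ and $\bu(T)$ in $H^1_x$. This proves the bound for $K$. It also proves \eqref{H2}, because $E_0$ maps $L^2_t(H^1_x)$ into $H^1_x$ and $\partial_i=Z_i+N_i\partial_N$.

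For $K^*$, take zero initial data and $\bU\in L^2(Q_T)$, and pair \eqref{duh} with $\psi\in\Ht$. The last term becomes $\int_{Q_T}\widehat\psi\,\mathcal{R}$, where $\widehat\psi=(\psi e_t/J_t)\circ\Phi_t^{-1}\in L^\infty_t(\Ht)$. Moving each $Z_j$ onto $\widehat\psi$ and the coefficients, and using \eqref{energy}, we find
\begin{align*}
|\langle K\bU,\psi\rangle|&\lesssim\|\psi\|_{\Ht}\big(\|\bu(T)\|+\|\rho\|_{L^2(Q_T)}+\|\bu\|_{L^2_t(H^1_x)}\big)\\
&\lesssim\|\psi\|_{\Ht}\|\bU\|_{L^2_t(H^{-1}_x)}.
\end{align*}
By duality this is the second bound in \eqref{K}.

Finally, let $\tr$ be constant and $\tu=0$, with data as in \eqref{H2}. Then $e_t=e^{-\omega(T-t)}$, and the computation above gives exactly
\[
\nu\mathcal{R}=\omega\tr^2\,\bu\cdot\bN-\mu\tr\,\bN\cdot\curl\curl\bu.
\]
Both terms lie in $L^2_t(H^1_x)$, and the first has zero trace. For $\chi\in C_c^\infty(0,\infty)$, the field $\chi(d)\bN$ is a gradient with compact support in $\Om$. Therefore $\int_\Om\chi(d)\,\bN\cdot\curl\curl\bu\dd x=0$. Letting $\chi\ge0$ concentrate at $0$ with unit mass, we get $\int_{\pO}\mathcal{R}\dd S=0$ for a.e.\ $t$. Integrating the trace of \eqref{duh} over $\pO$ gives \eqref{flux}.\qed

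\begin{thebibliography}{99}
\bibitem{bk} M. Bergounioux and K. Kunisch, On the structure of Lagrange multipliers for state-constrained optimal control problems, \emph{Systems Control Lett.} 48 (2003), 169--176.
\bibitem{cas} E. Casas, Control of an elliptic problem with pointwise state constraints, \emph{SIAM J. Control Optim.} 24 (1986), 1309--1318.
\bibitem{cr} S. Chowdhury and M. Ramaswamy, Optimal control of linearized compressible Navier-Stokes equations, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 587--615.
\bibitem{crr} S. Chowdhury, M. Ramaswamy and J.-P. Raymond, Controllability and stabilizability of the linearized compressible Navier-Stokes system in one dimension, \emph{SIAM J. Control Optim.} 50 (2012), 2959--2987.
\bibitem{dms} S. Doboszczak, M. T. Mohan and S. S. Sritharan, Necessary conditions for distributed optimal control of linearized compressible Navier-Stokes equations with state constraints, arXiv:1910.11244 (2019). All comments and theorem numbers refer to this preprint.
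\bibitem{fat} H. O. Fattorini, \emph{Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems}, North-Holland, 2005.
\bibitem{ly} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, 1995.
\bibitem{llzz} X. Liu, Q. L\"u, H. Zhang and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.
\bibitem{mai} D. Maity, Some controllability results for linearized compressible Navier-Stokes system, arXiv:1410.4351.
\bibitem{mn} A. Matsumura and T. Nishida, Initial boundary value problems for the equations of motion of compressible viscous and heat-conductive fluids, \emph{Comm. Math. Phys.} 89 (1983), 445--464.
\bibitem{tem} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.
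\end{thebibliography}

\end{document}
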